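# Beating Steepest Descent: Which Norms Allow Acceleration for Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign descent is steepest descent in the $\ell_\infty$ norm. In every norm, steepest descent finds an $\epsilon$-stationary point with $O(\epsilon^{-2})$ gradient calls. In the Euclidean norm, a Lipschitz Hessian lowers the cost to $\Theta(\epsilon^{-7/4})$. We determine which norms allow such an improvement for deterministic methods in high dimension. The answer is given by the best constant $\alpha_K$ in one inequality for $K$-step martingales.

On convex quadratics, the optimal gradient norm after $K$ steps is $\Theta(\alpha_K/K)$, with constants that do not depend on the norm. On non-convex functions with Lipschitz Hessian, the rate $O(\epsilon^{-7/4})$ is attainable if and only if $\alpha_K$ is bounded. A rate $o(\epsilon^{-2})$ is attainable if and only if $\alpha_K=o(\sqrt K)$. The geometry of signSGD has $\alpha_K\le 11$ in every dimension, whereas $\ell_1$ admits no dimension-free acceleration at all. We also construct norms of polynomial dimension in which steepest descent is optimal even on convex quadratics.

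## 1. Introduction

Choosing an optimiser often amounts to choosing a norm. Steepest descent gives sign descent in $\ell_\infty$, the orthogonalised update of Muon in the spectral norm, and greedy coordinate descent in $\ell_1$.

Bernstein et al. (2018) showed that signSGD has an SGD-like non-convex rate once gradients and curvature are measured in its own geometry. They used this to discuss which geometry suits a problem, while cautioning that they were comparing upper bounds. A basic question remains: **how fast can any gradient method converge in a given norm?**

The usual analysis of steepest descent cannot tell norms apart, since it gives $O(\epsilon^{-2})$ in all of them. Norms start to differ when the Hessian is Lipschitz, because acceleration then becomes possible. Convex theory suggests that $\ell_\infty$ should be the worst case and that $\ell_1$ should be nearly Euclidean. We find that the dimension-free picture is the reverse, and we identify the property responsible.

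We attach a sequence $1\le\alpha_K\le2\sqrt K$ to each norm. It gives the exact minimax rate on convex quadratics, up to universal constants (Theorem 1). It also decides both whether the Euclidean non-convex rate is attainable and whether steepest descent can be beaten at all (Theorem 4 and Corollary 5). The necessity of these conditions yields norms in which no amount of higher-order smoothness helps (Theorem 3).

Our general upper bounds prove that a method exists, without making it efficient. For convex quadratics in $\ell_\infty$ the method is explicit. It searches along a softened sign of the momentum.

> **Algorithm 1: Conjugate sign descent for a convex quadratic $f$**
>
> Query $\nabla f(0)$. Set $M_0=Q_0=r_0=0$. For $t=1,\dots,K$:
>
> 1. Set $u_t=(M_{t-1}+r_{t-1})/\sqrt{(M_{t-1}+r_{t-1})^2+Q_{t-1}}$ coordinatewise, with $0/0=0$.
> 2. Query $\nabla f(u_t)$. By linearity, compute a minimiser $x_t$ of $f$ on $\mathrm{span}(u_1,\dots,u_t)$ and $r_t=\nabla f(x_t)$.
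> 3. Set $M_t=M_{t-1}+r_t$ and $Q_t=Q_{t-1}+(r_t-r_{t-1})^2$.
>
> Return $\bar x=\frac1K\sum_t x_t$.

## 2. Related Work

**Sign methods:** Balles et al. (2020) weakened the coordinate-wise smoothness assumption of Bernstein et al. (2018) to $\ell_\infty$-smoothness. Tao et al. (2026) compare signSGD with SGD through lower bounds in the $\ell_1$ norm. Zhang & Lin (2026) use a Lipschitz Hessian to improve the stochastic rate of Muon. These works treat particular norms.

**Non-convex acceleration:** in the Euclidean norm, Carmon et al. (2017) reached $\tilde O(\epsilon^{-7/4})$ using only values and gradients, and Li & Lin (2023) removed the logarithm. Zhou (2026) proved the matching deterministic lower bound, improving on Carmon et al. (2021). Zhang et al. (2026) extended it to randomised methods. Our non-convex lower bound uses Zhou's idea of quadratic blocks read through a suffix, with new blocks built from martingales. Averaging gradients to certify stationarity follows Li & Lin (2023) and Cutkosky et al. (2023).

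**Non-Euclidean convex optimisation:** Guzmán & Nemirovski (2015) showed that general smooth convex functions cannot be accelerated in $\ell_\infty$, up to logarithms. Contreras et al. (2024) extend this theory to higher-order oracles. Xie et al. (2025) recover acceleration under a stronger, adaptive notion of smoothness. The Euclidean theory of quadratics is classical (Nemirovski, 1992).

**Martingales:** in online learning, martingale type governs worst-case regret (Srebro et al., 2011). The unconditional martingale difference (UMD) property governs adaptive regret (Foster et al., 2017). Our criterion is in this tradition, but it differs from both properties, since the geometry of signSGD satisfies it and has neither. We know of no earlier necessary and sufficient condition on a norm for accelerating the search for stationary points.

**Table 1.** Gradient calls needed under a Lipschitz gradient and Hessian. The $\Theta$ entries are worst cases over the dimension.

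| Norm | $\alpha_K$ | Gradient calls |
|---|---|---|
| Euclidean | $1$ | $\Theta(\epsilon^{-7/4})$, known |
| $\ell_\infty^d$ | at most $11$ | $\Theta(\epsilon^{-7/4})$ |
| $\ell_p^d$ or Schatten-$p$, $1<p<\infty$ | $O_p(1)$ | $\Theta_p(\epsilon^{-7/4})$ |
| Spectral, $n\times n$ | $O(\log n)$ | $O(\epsilon^{-7/4}\log^{7/4}n)$ |
| $\ell_1^d$ | $\Theta(\sqrt{\min\{K,\log d\}})$ | $\Theta(\epsilon^{-2})$ |

## 3. Convergence Analysis in an Arbitrary Norm

Let $X\ne\{0\}$ be a finite-dimensional real normed space, with unit ball $B$ and dual norm $\|\cdot\|_*$. Hessians carry the operator norm from $X$ to $X^*$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

**Assumption 1 (Gap).** $f(0)-\inf f\le\Delta$.

**Assumption 2 (Smooth).** $f$ is twice continuously differentiable and $\|\nabla^2f(x)\|\le L$ for all $x$.

**Assumption 3 (Lipschitz Hessian).** $\|\nabla^2f(x)-\nabla^2f(y)\|\le\rho\|x-y\|$ for all $x,y$.

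For $C^2$ functions on $\ell_\infty^d$, the smoothness assumption of Bernstein et al. implies Assumption 2 with $L=\|\vec L\|_1$.

A *method* is any deterministic algorithm that knows the norm and the parameters, queries values and gradients of $f$, and outputs a point. The point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|_*\le\epsilon$.

On a fixed space, a method can learn an entire Hessian with about $\dim X$ queries. To separate geometry from this effect, we take the worst case over the spaces
$$X^N,\qquad \|(x_1,\dots,x_N)\|^2=\sum_i\|x_i\|^2,\qquad N\ge1 .$$
For $X=\mathbb R$ this is the usual dimension-free Euclidean model. All our upper bounds apply to $X$ itself.

For a random $G\in X^*$, write $\|G\|_{L^2}=(\mathbb E\|G\|_*^2)^{1/2}$. Martingales live on finite probability spaces, and the initial $\sigma$-algebra may be non-trivial.

**Definition (Acceleration constant).** Consider martingale differences $r_1,\dots,r_K\in X^*$, with $r_0=0$, and numbers $w_t\ge0$ such that
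$$\Big\|\sum_{t=1}^K a_t(r_t-r_{t-1})\Big\|_{L^2}^2\le\sum_{t=1}^K w_ta_t^2\qquad\text{for all }a\in\mathbb R^K.\tag{1}$$
Then $\alpha_K=\alpha_K(X)$ is the least constant for which (1) always implies
$$\Big\|\sum_{t=1}^K r_t\Big\|_{L^2}^2\le\alpha_K^2\sum_{t=1}^K w_t .$$

> **Theorem 1 (Exact rate on convex quadratics).** Let $K\ge2$. Consider convex quadratics on the spaces $X^N$ that satisfy Assumptions 1 and 2. Let $G_K$ be the best worst-case gradient norm that a method can achieve at its output with $K+1$ queries. Then
> $$\frac1{33}\,\frac{\alpha_K\sqrt{L\Delta}}{K}\;\le\;G_K\;\le\;13\,\frac{\alpha_K\sqrt{L\Delta}}{K}.$$

Steepest descent achieves $O(\sqrt{L\Delta/K})$, so the best possible gain over that guarantee is a factor of order $\sqrt K/\alpha_K$. The proof is in Supplementary C, and the idea is as follows.

Suppose we minimise $f$ over a growing subspace. Successive steps are conjugate, which gives (1) for the successive gradients. Each new gradient also vanishes on the newest search direction. A separation argument, as in Blackwell (1956), then finds a random direction for which the next gradient has mean close to zero. This replaces the orthogonality of residuals in the conjugate gradient method. The gradients form an approximate martingale difference sequence, and their average is the gradient at the average iterate.

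Conversely, a martingale that nearly attains $\alpha_K$ supplies coordinates for Nesterov's tridiagonal quadratic. Condition (1) makes that quadratic smooth. The martingale property lets an adversary hide each new coordinate from all earlier queries.

## 4. Signs Against Coordinates: the Easiest and Hardest Geometries

Let $\beta(X)$ be the UMD constant. It is the largest factor by which changing the signs of the differences can increase the $L^2$ norm of an $X$-valued martingale.

> **Theorem 2 (Values of the acceleration constant).**
>
> **(a)** $\alpha_K(\ell_\infty^d)\le11$ for all $K$ and $d$. On convex quadratics satisfying Assumptions 1 and 2, Algorithm 1 achieves $\|\nabla f(\bar x)\|_1\le24\sqrt{L\Delta}/K$.
>
> **(b)** $\alpha_K(X)\le\frac32\beta(X)$. Hence $\alpha_K=O_p(1)$ for $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, and $\alpha_K\le C\log(2n)$ for the $n\times n$ spectral norm.
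>
> **(c)** $\alpha_K(\ell_1^d)=\Theta\big(\sqrt{\min\{K,\log d\}}\big)$ for $d\ge2$.

Thus $\ell_\infty$ lies at the bottom of the possible range, and high-dimensional $\ell_1$ lies at the top. The loss in $\ell_1^d$ is only logarithmic in $d$, so one might hope that every norm can be accelerated up to logarithms of the dimension. This is false.

> **Theorem 3 (No acceleration in polynomial dimension).** For each $K\ge2$ there is a norm on $\mathbb R^d$, with $d=O(K^7\log K)$, that has the following property. For every method making fewer than $K$ queries, some convex quadratic on $\mathbb R^d$ satisfying Assumptions 1 and 2 has gradient norm at least $\frac1{14}\sqrt{L\Delta/K}$ at the output.

**Remark:** all derivatives of a quadratic beyond the second vanish. Bounds on higher derivatives therefore cannot improve on steepest descent in this norm and over this horizon.

## 5. Extending the Theory to Non-Convex Problems

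Let $T(X,\epsilon)$ be the least number of queries that suffices to find an $\epsilon$-stationary point on every $X^N$ under Assumptions 1 to 3. Define
$$P=\frac{\Delta\sqrt\rho}{\epsilon^{3/2}},\qquad \Lambda=\frac{L}{\sqrt{\rho\epsilon}} .$$
Steepest descent uses $O(P\Lambda)=O(L\Delta\epsilon^{-2})$ queries. The Euclidean optimum is of order $P\sqrt\Lambda=\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$.

> **Theorem 4 (Non-convex complexity in an arbitrary norm).** Let $P\ge C$ and $\Lambda\ge1$, and let $K$ be a positive integer.
>
> **(a)** If $K^2\ge\alpha_K^{1/2}\Lambda$, then $T(X,\epsilon)\le CPK^7/\Lambda^3$.
>
> **(b)** If $K^2\le\alpha_K^2\Lambda$, then $T(X,\epsilon)\ge cPK$.
>
> In particular, if $\alpha_K\le\alpha$ for all $K$, then $T(X,\epsilon)\le C\alpha^{7/4}\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$.

The two bounds meet at both ends of the range of $\alpha_K$. This gives the characterisation.

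> **Corollary 5 (Which norms allow acceleration).** Fix $\Delta,L,\rho>0$ and any family $\mathcal X$ of finite-dimensional normed spaces. Let $T(\epsilon)$ and $\alpha_K$ be the suprema of $T(X,\epsilon)$ and $\alpha_K(X)$ over $X\in\mathcal X$. As $\epsilon\to0$,
> $$T(\epsilon)=O(\epsilon^{-7/4})\iff\alpha_K=O(1),$$
> $$T(\epsilon)=o(\epsilon^{-2})\iff\alpha_K=o(\sqrt K).$$
> The rates in Table 1 hold, and they remain true on the listed spaces themselves, without passing to $X^N$.

The proofs are in Supplementary E. Two obstacles separate Theorem 4(a) from the quadratic case. The Hessian may be indefinite, and the iterates must stay where the quadratic model is accurate. A general norm has no well-conditioned quadratic regulariser to enforce this. We instead regularise the *coefficients* of the search directions. If the resulting gradients violate the bound needed for (1), the violation exhibits a direction of negative curvature, along which we can descend.

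## 6. Discussion

The obstruction to acceleration in $\ell_\infty$ found by Guzmán & Nemirovski (2015) uses functions whose Hessians change quickly. Our results show that, when the Hessian is stable, $\ell_\infty$ is as good as the Euclidean norm for finding stationary points. In other norms the obstruction is already present in quadratics.

Several limits should be stated. We assume exact gradients, and we count queries rather than arithmetic or bits. The lower bounds cover deterministic methods only. Theorem 1 is tight for every norm, but Theorem 4 leaves a gap when $\alpha_K$ is unbounded and $o(\sqrt K)$. Finally, we do not know whether the logarithm for the spectral norm is necessary. By Corollary 5, this is exactly the question of whether its acceleration constants are bounded.

## 7. Conclusion

One martingale inequality decides whether steepest descent can be accelerated in a given geometry. Its constant gives the minimax rate on convex quadratics, and its growth characterises both full and partial acceleration on non-convex problems. The geometry of signSGD is among the best possible.

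## References

Balles, L., Pedregosa, F., and Le Roux, N. The geometry of sign gradient descent. arXiv:2002.08056, 2020.

Beck, J. and Fiala, T. "Integer-making" theorems. *Discrete Applied Mathematics*, 1981.

Bernstein, J., Wang, Y.-X., Azizzadenesheli, K., and Anandkumar, A. signSGD: Compressed optimisation for non-convex problems. *ICML*, 2018.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 1956.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points II: First-order methods. *Mathematical Programming*, 2021.

Contreras, J. P., Guzmán, C., and Martínez-Rubio, D. Non-Euclidean high-order smooth convex optimization. arXiv:2411.08987, 2024.

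Cutkosky, A., Mehta, H., and Orabona, F. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Foster, D., Rakhlin, A., and Sridharan, K. ZigZag: A new approach to adaptive online learning. *COLT*, 2017.

Guzmán, C. and Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 2015.

Hytönen, T., van Neerven, J., Veraar, M., and Weis, L. *Analysis in Banach Spaces, Volume I*. Springer, 2016.

Li, H. and Lin, Z. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.

Nemirovski, A. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.

Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

Rakhlin, A. and Sridharan, K. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.

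Randrianantoanina, N. Non-commutative martingale transforms. *Journal of Functional Analysis*, 2002.

Srebro, N., Sridharan, K., and Tewari, A. On the universality of online mirror descent. *NeurIPS*, 2011.

Tao, H., Yu, D., and Zhang, L. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

Xie, S., Wang, T., Wu, B., and Li, Z. A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., and Lin, Z. Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization. arXiv:2610.00245, 2026.

Zhang, J. and Lin, T. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

Zhou, D. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

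---

# Supplementary Material

## A. A general recipe for upper bounds

Write $\mathbb E_t$ for conditional expectation at time $t$. If $\psi_t=r_t-r_{t-1}$, then $r_t=\psi_t-\mathbb E_{t-1}\psi_t$. So (1) implies
$$\|r_t\|_{L^2}\le2\sqrt{w_t}.\tag{2}$$
Hence $\alpha_K\le2\sqrt K$. Also $\alpha_1=1$, and prepending zeros shows that $\alpha_K$ is non-decreasing. In Euclidean space, orthogonality gives $\alpha_K=1$.

We have $\alpha_K(X^N)=\alpha_K(X)$. Indeed, a martingale in $(X^N)^*$ becomes one in $X^*$, with the same $L^2$ norms, if we select a uniformly random component at time zero and multiply it by $\sqrt N$. The reverse inequality is immediate. It therefore suffices to prove upper bounds on $X$.

**Lemma A.1 (Master lemma).** Fix $g_0\in X^*$ and $S>0$. Suppose that each sequence $u_1,\dots,u_t\in B$, for $1\le t\le K$, is assigned a vector $g_t\in X^*$ and a number $c_t\ge0$. Suppose that along every sequence of length $K$:

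1. $\langle g_t,u_t\rangle\le c_t/\sqrt K$ for all $t$;
2. $\|\sum_ta_t(g_t-g_{t-1})\|_*^2\le\sum_ta_t^2c_t^2$ for all $a\in\mathbb R^K$;
3. $\|g_0\|_*^2\le S$ and $\sum_tc_t^2\le S$.

Then some sequence satisfies $\|\sum_{t=1}^Kg_t\|_*\le9\alpha_K\sqrt S$.

*Proof.* Fix $u_1,\dots,u_{t-1}$ and regard $g_t$ and $c_t$ as functions of $u=u_t$. We claim that the convex hull of the points
$$\big(g_t(u),\;c_t(u)/\sqrt K+\sqrt S/K\big),\qquad u\in B,$$
meets the cone $\{(y,\tau):\|y\|_*\le\tau\}$.

If it did not, a non-zero functional $(y,\tau)\mapsto\langle y,v\rangle-\theta\tau$ would be non-positive on the cone and non-negative on the hull. The first property gives $\|v\|\le\theta$, so we may take $\theta=1$ and $v\in B$. The second property at $u=v$ contradicts condition 1.

We can therefore draw each $u_t$ from a finitely supported distribution, depending on the past, so that $h_t=\mathbb E_{t-1}g_t$ satisfies
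$$\|h_t\|_*\le\mathbb E_{t-1}c_t/\sqrt K+\sqrt S/K .$$
Put $\kappa_t=2\mathbb Ec_t^2+2S/K$ for $t\ge1$, and $\kappa_0=S$. For $t\ge1$ we have $\mathbb E\|h_t\|_*^2\le\kappa_t/K$, and $\sum_{t\ge1}\kappa_t\le4S$. By Cauchy–Schwarz,
$$\Big\|\sum_{t\ge1}a_th_t\Big\|_{L^2}^2\le\sum_{t\ge1}a_t^2\kappa_t\qquad\text{for all }a.\tag{3}$$

The vectors $r_t=g_t-h_t$ are martingale differences. With $r_0=0$,
$$\sum_ta_t(r_t-r_{t-1})=\sum_ta_t(g_t-g_{t-1})-\sum_ta_th_t+\sum_{t\ge2}a_th_{t-1}+a_1g_0 .$$
So (1) holds with $w_t=4(\mathbb Ec_t^2+\kappa_t+\kappa_{t-1})$, and $\sum_tw_t\le40S$. The definition of $\alpha_K$ and (3) give
$$\Big\|\sum_tg_t\Big\|_{L^2}\le\alpha_K\sqrt{40S}+2\sqrt S\le9\alpha_K\sqrt S .$$
Some outcome does at least this well. ∎

**From the lemma to a deterministic method.** Suppose a method may request $K$ products $Hu_t$, with $u_t\in B$ and $H$ an unknown member of a known class. Call a complete transcript *winning* if it determines an output that is valid for every $H$ consistent with it. Call a partial transcript winning if, for some next query, every consistent reply leads to a winning transcript.

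If the empty transcript is winning, the desired method exists. Otherwise we can fix consistent replies to all query sequences so that no complete transcript is winning. We call this a *blocking rule*. Both upper bounds below use Lemma A.1 to show that no blocking rule exists.

## B. A general recipe for lower bounds

**Lemma B.1 (Hidden coordinates).** Fix $K,m\ge1$ and let $b=\alpha_K(X)/\sqrt K$. For some $N$, there is a procedure that chooses $R_1,\dots,R_{2K}\in(X^N)^*$ in order. Just before choosing $R_t$ it is handed any set of at most $m$ vectors, and $R_t$ vanishes on that set. With $R_0=0$, the result always satisfies:

- **(H1)** $\|R_t\|_*\le2$ for all $t$, and $\sum_{t=1}^{2K}\langle R_t-R_{t-1},x\rangle^2\le9\|x\|^2$ for all $x$;
- **(H2)** $\|\frac1K\sum_{t>K}R_t\|_*\le2b$;
- **(H3)** $\|\sum_t\gamma_tR_t\|_*\ge\frac b9\max_k|\sum_{t\le k}\gamma_t|$ for all $\gamma\in\mathbb R^{2K}$.

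*Proof.* **Step 1: shift a nearly extremal martingale.** Choose $r_1,\dots,r_K$ satisfying (1), scaled so that
$$\sum_tw_t=K,\qquad\sigma:=\Big\|\sum_tr_t\Big\|_{L^2}\in[bK/2,\,bK].$$
Set $r_t=0$ for all other integers $t$. By (2), the extended sequence satisfies (1) with weights $2w_1,\dots,2w_K,8w_K$, whose sum is at most $10K$.

Let $J$ be independent and uniform on $\{-K+1,\dots,2K\}$. Put $\tilde r_0=0$ and $\tilde r_t=r_{t-J}$ for $1\le t\le2K$. These are martingale differences for the shifted filtration, with $J$ revealed at time zero. Averaging over $J$ gives $\|r_{t-J}\|_{L^2}^2\le4/3$ for every $t$, and
$$\Big\|\sum_ta_t(\tilde r_t-\tilde r_{t-1})\Big\|_{L^2}\le\sqrt{10/3}\,\|a\|_2+|a_1|\,\|r_{-J}\|_{L^2}\le3\|a\|_2.\tag{4}$$
Given $J$, the sum $\sum_{t>K}\tilde r_t$ is a difference of two partial sums of the original martingale. Thus
$$\Big\|\frac1K\sum_{t>K}\tilde r_t\Big\|_{L^2}\le2\sigma/K\le2b.\tag{5}$$

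Choose a random $\xi\in X$, independent of $J$, with $\mathbb E\|\xi\|^2=1$ and $\mathbb E\langle\sum_tr_t,\xi\rangle=\sigma$. For each $1\le t\le2K$, the range of $t-J$ contains $\{1,\dots,K\}$. Hence $\mathbb E\langle\tilde r_t,\xi\rangle=\sigma/(3K)\ge b/6$. Since conditional expectation is a contraction,
$$\Big\|\sum_t\gamma_t\tilde r_t\Big\|_{L^2}\ge\Big\|\sum_{t\le k}\gamma_t\tilde r_t\Big\|_{L^2}\ge\frac b6\Big|\sum_{t\le k}\gamma_t\Big|.\tag{6}$$

**Step 2: realise it on $N$ components.** We use vertex rounding in the manner of Beck & Fiala (1981). Let $\mathcal F_t$ be the shifted filtration, with $\mathcal F_{-1}$ trivial. Let $(\Omega,\mathbb P)$ consist of the atoms of $\mathcal F_{2K}$ of positive probability. Rescale $X^N$ so that norms and pairings use averages over the components.

Each component $i$ carries a distribution $\pi_i$ on $\Omega$, initially $\mathbb P$. We maintain $\frac1N\sum_i\pi_i=\mathbb P$. Before step $t=0,\dots,2K$, each component is either *frozen* or has $\pi_i=\mathbb P(\cdot\mid A_i)$ for an atom $A_i$ of $\mathcal F_{t-1}$.

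At step $t$, replace each unfrozen $\pi_i$ by a mixture of the distributions $\mathbb P(\cdot\mid A')$, where $A'\subseteq A_i$ ranges over atoms of $\mathcal F_t$. Set $R_t(i)=\mathbb E_{\pi_i}\tilde r_t$ for every $i$. We require that the $\pi_i$ still average to $\mathbb P$ and that $R_t$ vanishes on the given vectors. These are at most $|\Omega|+m$ affine equations on a product of simplices.

The equations are feasible, because leaving every $\pi_i$ unchanged gives $R_t=0$ by the martingale property. Choose a vertex of the feasible polytope. At most $|\Omega|+m$ of its mixtures are non-trivial, since otherwise there would be a feasible perturbation in two opposite directions. Freeze those components. Later steps do not alter $\mathbb E_{\pi_i}\tilde r_t$, because $\tilde r_t$ is constant on atoms of $\mathcal F_t$.

In total at most $(2K+1)(|\Omega|+m)$ components are frozen. The others end as point masses. Choose $N$ so that the frozen fraction is at most $\frac12\min_\omega\mathbb P(\omega)$. Then at least a fraction $\mathbb P(\omega)/2$ of the components end at each $\omega$. This and Jensen's inequality give
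$$\tfrac12\Big\|\sum_t\gamma_t\tilde r_t\Big\|_{L^2}^2\le\Big\|\sum_t\gamma_tR_t\Big\|_*^2\le\Big\|\sum_t\gamma_t\tilde r_t\Big\|_{L^2}^2 .$$
Now (H1) follows from $\|\tilde r_t\|_{L^2}\le2$ and the dual form of (4). Properties (H2) and (H3) follow from (5) and (6). ∎

**The resisting oracle.** Let $f(x)=\Phi(z)$, where $z$ lists the values at $x$ of functionals chosen in this way. Group the functionals into consecutive *stages*. Call $\Phi$ a *chain* if, whenever $z$ vanishes on all stages $\ge j$, the gradient $\nabla\Phi(z)$ vanishes on all stages $>j$.

Count the output of a method as one more query. When query $j$ arrives, choose the functionals of stage $j$ to vanish on the first $j$ queries. Answer as though all later stages vanish there too. For a chain, this answer involves only functionals already chosen. At the end, choose the remaining stages to vanish on all queries. Every answer is then exact for the final $f$, and **all stages $\ge j$ vanish on query $j$**.

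## C. Proving the exact rate on convex quadratics

*Proof of the upper bound in Theorem 1.* Query $g_0=\nabla f(0)$. Each further gradient gives a product $Hu=\nabla f(u)-g_0$, where $H$ is the Hessian. Suppose there is a blocking rule.

Along any query sequence, let $x_t$ minimise $f$ on $V_t=\mathrm{span}(u_1,\dots,u_t)$. A minimiser exists because $f$ is bounded below. The transcript determines a choice of $x_t$ and the gradient $g_t=\nabla f(x_t)$. This gradient vanishes on $V_t$, which gives condition 1 of Lemma A.1.

Let $x_0=0$ and $p_t=x_t-x_{t-1}$. Since $Hp_t=g_t-g_{t-1}$ vanishes on $V_{t-1}$, the $p_t$ are $H$-orthogonal. Put $c_t^2=L\langle Hp_t,p_t\rangle$. Cauchy–Schwarz for $H$ gives $\|Hw\|_*^2\le L\langle Hw,w\rangle$, and condition 2 follows.

Finally, $\sum_tc_t^2=2L(f(0)-f(x_K))\le2L\Delta$. One steepest descent step shows that $\|g_0\|_*^2\le2L\Delta$. So condition 3 holds with $S=2L\Delta$.

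The lemma gives a sequence for which $\bar x=\frac1K\sum_tx_t$ satisfies
$$\|\nabla f(\bar x)\|_*=\frac1K\Big\|\sum_tg_t\Big\|_*\le\frac{13\alpha_K\sqrt{L\Delta}}K .$$
Its transcript is winning, which is a contradiction. ∎

*Proof of the lower bound in Theorem 1.* Use Lemma B.1 with one functional per stage. Put $z_t=\langle R_t,x\rangle$, $z_{2K+1}=0$, and
$$f(x)=\Phi(z)=-z_1+\frac12\sum_{t=1}^{2K}(z_t-z_{t+1})^2 .\tag{7}$$
This is a chain. By (H1), its Hessian has norm at most $13$. Since $z_1=\sum_t(z_t-z_{t+1})$, its gap is at most $K$.

The output has index at most $K+2\le2K$, so $z_{2K}=0$ there. Hence $\sum_t\partial_t\Phi=-1+z_{2K}=-1$, and (H3) gives $\|\nabla f\|_*\ge\alpha_K/(9\sqrt K)$. The ratio $\|\nabla f\|_*/\sqrt{L\Delta}$ is unchanged when we rescale the argument and values of $f$. Since $9\sqrt{13}<33$, the bound follows. ∎

## D. Proving the bounds for particular norms

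*Proof of Theorem 2(a).* We first prove an optimistic regret bound of the kind in Rakhlin & Sridharan (2013). For any $r_1,\dots,r_K\in\mathbb R^d$, define $M_t$, $Q_t$ and $u_t$ by the formulas in Algorithm 1.

Work in a single coordinate. Put $h_t(y)=\sqrt{y^2+Q_t}$, $\psi=r_t-r_{t-1}$ and $y=M_{t-1}+r_{t-1}$. Then $u_t$ is a subgradient of $h_{t-1}$ at $y$, and $M_t=y+\psi$. Convexity gives
$$h_{t-1}(y)\le h_{t-1}(M_{t-1})+u_tr_{t-1}.$$
The function $h_{t-1}$ is $1$-Lipschitz, with second derivative at most $Q_{t-1}^{-1/2}$ when $Q_{t-1}>0$. For $\psi\ne0$ this gives
$$h_{t-1}(M_t)-h_{t-1}(y)-u_t\psi\le\frac{\psi^2}{\max\{|\psi|/2,\,2\sqrt{Q_{t-1}}\}}\le\frac{5\psi^2}{2\sqrt{Q_t}}\le5\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$
The resulting bound is trivial for $\psi=0$. Also $h_t\le h_{t-1}+\sqrt{Q_t}-\sqrt{Q_{t-1}}$. Summing over $t$ gives $|M_K|\le\sum_tu_tr_t+6\sqrt{Q_K}$.

Now sum over coordinates. Apply Khintchine's inequality $\|a\|_2\le\sqrt2\,\mathbb E_s|\sum_ts_ta_t|$, where the $s_t$ are independent random signs. We obtain
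$$\Big\|\sum_tr_t\Big\|_1\le\sum_t\langle r_t,u_t\rangle+6\sqrt2\;\mathbb E_s\Big\|\sum_ts_t(r_t-r_{t-1})\Big\|_1.\tag{8}$$

Suppose the $r_t$ are martingale differences satisfying (1), and let $W=\sum_tw_t$. The $u_t$ are predictable and $\|u_t\|_\infty\le1$. The first term on the right of (8) is therefore a scalar martingale, with $L^2$ norm at most $2\sqrt W$ by (2). The second has $L^2$ norm at most $6\sqrt{2W}$ by (1). Thus $\alpha_K\le2+6\sqrt2<11$.

In Algorithm 1 we have $\langle r_t,u_t\rangle=0$. By the estimates in Supplementary C, each signed sum in (8) has norm at most $\|\nabla f(0)\|_1+\sqrt{2L\Delta}\le2\sqrt{2L\Delta}$. So $K\|\nabla f(\bar x)\|_1\le24\sqrt{L\Delta}$. ∎

*Proof of Theorem 2(b).* We have
$$2\sum_t(-1)^tr_t=\sum_t(-1)^t(r_t-r_{t-1})+(-1)^Kr_K .$$
By (1) and (2), the right side has $L^2$ norm at most $3\sqrt W$. Removing the signs costs a factor $\beta(X^*)=\beta(X)$.

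The $L^p$ UMD constant of the Schatten-$p$ class, and so of $\ell_p$, is at most $C\max\{p,p/(p-1)\}$ (Randrianantoanina, 2002). The $L^2$ UMD constant is at most a universal multiple of the $L^p$ one (Hytönen et al., 2016, Theorem 4.2.3). The spectral norm is within a factor $e$ of the Schatten norm with $p=\max\{2,\log n\}$. ∎

*Proof of Theorem 2(c).* For $p\ge2$, martingale differences satisfy $\mathbb E\|\sum_tr_t\|_p^2\le(p-1)\sum_t\mathbb E\|r_t\|_p^2$ (Pinelis, 1994). Taking $p=\max\{2,\log d\}$ and using (2) gives $\alpha_K\le C\sqrt{\log d}$. We already have $\alpha_K\le2\sqrt K$.

For the lower bound, monotonicity lets us assume $2^K\le d$. Index $2^K$ coordinates of $\ell_\infty^d$ by $\nu\in\{\pm1\}^K$. For independent random signs $s_t$, define the martingale differences
$$r_t(\nu)=s_t\nu_t\,\mathbb I[\nu_j=s_j\text{ for all }j<t].$$
In each coordinate the sequence is $1$ until the first disagreement, $-1$ at it, and $0$ afterwards. Its squared increments sum to at most $6$, so (1) holds with $w_t=6$. The coordinate $\nu=s$ shows that $\|\sum_tr_t\|_\infty=K$. Hence $\alpha_K\ge\sqrt{K/6}$. ∎

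*Proof of Theorem 3.* Let $\mathcal N$ be a $1/K$-net of the unit sphere in $\mathbb R^{K+1}$, of size at most $(3K)^{K+1}$. There are $\exp(O(K^2\log K))$ words over $\mathcal N$ of length less than $K$. Assign to each word $\nu$ a unit vector $v_\nu\in\mathbb R^m$, so that distinct words have inner product at most $K^{-2}$ in absolute value. Normalised random sign vectors achieve this with $m=O(K^6\log K)$, by Hoeffding's inequality.

Define a norm on $\mathbb R^m\otimes\mathbb R^{K+1}$ through its dual:
$$\|y\|_*=\max\Big\{\|y\|_2,\ \max_{\nu\in\mathcal N^K}|\langle y,x_\nu\rangle|\Big\},\qquad x_\nu=\sum_{t=1}^Kv_{\nu_{<t}}\otimes\nu_t .$$

The resisting oracle builds a word $\omega\in\mathcal N^K$. At stage $t$ it picks a unit vector $e_t\in\mathbb R^{K+1}$ such that $R_t=v_{\omega_{<t}}\otimes e_t$ vanishes on the queries so far. This is possible because there are at most $K$ of them. It lets $\omega_t$ be a net point nearest to $e_t$.

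For each $\nu$, the sequence $\langle R_t,x_\nu\rangle$ is entrywise within $2/K$ of a sequence $(1,\dots,1,\theta,0,\dots,0)$ with $|\theta|\le1$. Starting from $R_0=0$, its increments have Euclidean norm at most $\sqrt6+4/\sqrt K\le6$. The Gram matrix of the $R_t$ has eigenvalues in $[\frac12,\frac32]$. Therefore
$$\|R_t\|_*\le2,\qquad\Big\|\sum_ta_t(R_t-R_{t-1})\Big\|_*\le6\|a\|_2 .$$
Testing $G=\sum_t\gamma_tR_t$ against $x_\omega$ gives
$$\Big|\sum_t\gamma_t\Big|\le|\langle G,x_\omega\rangle|+\frac2{\sqrt K}\|\gamma\|_2\le3\|G\|_* .$$

Use the quadratic (7) with $K$ in place of $2K$. Its Hessian has norm at most $40$ and its gap is at most $K/2$. At the output $z_K=0$, so $\|\nabla f\|_*\ge1/3$. Rescaling completes the proof, since $3\sqrt{20}<14$. ∎

## E. Analysis for non-convex problems

**Lemma E.1 (Descent or a small gradient).** Let $q(s)=\langle g,s\rangle+\frac12\langle Hs,s\rangle$, where $g$ is known and $H$ is symmetric with $\|H\|\le1$. Let $\delta=1/(32K^2)$. Using $K$ products with $H$, a method can find $s\in B$ and certify one of the following:
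$$\text{(D)}\quad q(s)\le-\delta,\qquad\qquad\text{(S)}\quad\|g+Hs\|_*\le3\alpha_K/K^2 .$$

*Proof.* Suppose there is a blocking rule. Fix one of its complete transcripts and let $V=\mathrm{span}(u_1,\dots,u_K)$. Since (D) cannot be certified, $q>-\delta$ on $V\cap B$. Also $\|g\|_*^2\le2\delta$, as otherwise a steepest descent step of length $\sqrt{2\delta}$ would certify (D).

We claim that
$$\|Hw\|_*^2\le\langle Hw,w\rangle+8\delta\|w\|^2\qquad\text{for all }w\in V.\tag{9}$$
Choose $v\in B$ with $\langle Hw,v\rangle=\|Hw\|_*$, and put $s=w-\|Hw\|_*v$. Then $\|s\|\le2\|w\|$. Every consistent $H$ satisfies $\langle Hs,s\rangle\le\langle Hw,w\rangle-\|Hw\|_*^2$. If (9) failed, then $\pm s/(2\|w\|)$ would certify (D), with the sign chosen to make the linear term non-positive.

For $\lambda\in\mathbb R^K$, define
$$U\lambda=\sum_j\lambda_ju_j,\qquad A(\lambda)=\langle HU\lambda,U\lambda\rangle+\frac{\|\lambda\|_2^2}{2K}.$$
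Since $\|U\lambda\|^2\le K\|\lambda\|_2^2$, inequality (9) yields
$$A(\lambda)\ge\|HU\lambda\|_*^2+\frac{\|\lambda\|_2^2}{4K},\qquad\|U\lambda\|^2\le4K^2A(\lambda).\tag{10}$$
So $A$ is positive definite. Let $\lambda^t$ minimise $\langle g,U\lambda\rangle+\frac12A(\lambda)$ over vectors supported on the first $t$ coordinates. It depends only on the first $t$ queries and replies.

We have $A(\lambda^t)\le2\delta$. Otherwise choose $\theta\in(0,1)$ with $\theta^2A(\lambda^t)=2\delta$. By (10), $\theta U\lambda^t\in V\cap B$. But
$$q(\theta U\lambda^t)\le-(\theta-\theta^2/2)A(\lambda^t)\le-\delta,$$
which is a contradiction. It follows from (10) that $s_t=U\lambda^t$ lies in $B$.

Put $g_t=g+Hs_t$, $p_t=\lambda^t-\lambda^{t-1}$ and $c_t^2=A(p_t)$. The optimality conditions make the $p_t$ orthogonal with respect to $A$. Hence $\sum_tc_t^2=A(\lambda^K)\le2\delta$, and (10) gives
$$\Big\|\sum_ta_t(g_t-g_{t-1})\Big\|_*^2\le A\Big(\sum_ta_tp_t\Big)=\sum_ta_t^2c_t^2 .$$
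Optimality in coordinate $t$, together with (10), gives
$$|\langle g_t,u_t\rangle|=\frac{|\lambda^t_t|}{2K}\le\frac{\|p_t\|_2}{2K}\le\frac{c_t}{\sqrt K}.$$

Lemma A.1 now applies with $S=2\delta$. Along some sequence, $\bar s=\frac1K\sum_ts_t\in B$ satisfies $\|g+H\bar s\|_*\le9\alpha_K/(4K^2)$. This certifies (S) and contradicts the blocking rule. ∎

*Proof of Theorem 4(a).* We first show that gradients can simulate exact products with a symmetric $H'$ arbitrarily close to $\nabla^2f(x)$.

Fix an auxiliary Euclidean structure. Orthonormalise the requested directions as they arrive, obtaining $e_1,e_2,\dots$, and compute
$$y_i=\big(\nabla f(x+\tau e_i)-\nabla f(x)\big)/\tau .$$
Answer the requests by linearity from
$$H'e_i=\sum_{j<i}\langle y_j,e_i\rangle e_j+\Pi_iy_i,$$
where $\Pi_i$ projects onto the orthogonal complement of $e_1,\dots,e_{i-1}$.

At the end, complete the $e_i$ to an orthonormal basis. The answers agree with the symmetric matrix whose $(i,j)$ entry, for $i\le j$, is $\langle y_i,e_j\rangle$ if $y_i$ was computed and is the true Hessian entry otherwise. By Assumption 3, this matrix is within $O(\tau)$ of $\nabla^2f(x)$, with a constant depending only on $\rho$ and $X$.

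Let $r=L\delta/\rho$, and choose $\tau$ so that $\|H'-\nabla^2f(x)\|\le\min\{L,\rho r\}$. Starting from $x=0$, repeatedly apply Lemma E.1 with $g=\nabla f(x)/(2Lr)$ and $H=H'/(2L)$. Each application uses at most $K+1$ gradients.

In case (D), Taylor's theorem gives
$$f(x+rs)-f(x)\le2Lr^2q(s)+\rho r^3\le-L^3\delta^3/\rho^2,$$
and we move to $x+rs$. In case (S),
$$\|\nabla f(x+rs)\|_*\le\frac{6Lr\alpha_K}{K^2}+\frac32\rho r^2\le\frac{\alpha_KL^2}{\rho K^4}=\epsilon\,\frac{\alpha_K\Lambda^2}{K^4}\le\epsilon,$$
and we stop.

By Assumption 1, there are at most $1+2^{15}PK^6/\Lambda^3$ applications. Since $K^2\ge\Lambda$ and $P\ge1$, part (a) follows. For the last claim of the theorem, take $K=\lceil\alpha^{1/4}\sqrt\Lambda\rceil$. ∎

*Proof of Theorem 4(b).* We use Lemmas 2 and 3 of Carmon et al. (2021). Let
$$\Upsilon(y)=120\int_1^y\frac{t^2(t-1)}{1+t^2}\,dt,$$
$$\varphi(y)=\frac12(y_1-1)^2+\frac12\sum_{i=2}^{n+1}(y_i-y_{i-1})^2+\sum_{i=1}^n\Upsilon(y_i).$$
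Then $\Upsilon\ge0$, $\Upsilon(0)\le10$ and $\Upsilon'(0)=0$. The derivatives $\Upsilon''$ and $\Upsilon'''$ are bounded. Moreover $\|\nabla\varphi(y)\|_2\ge1/4$ whenever $y_n=y_{n+1}=0$.

**Construction.** Work on $(X^N)^{n+1}$, applying Lemma B.1 separately in each block, with $m=n(K+1)$. Write
$$z_{i,t}=\langle R_{i,t},x_i\rangle\quad(1\le t\le2K),\qquad y_i=\frac1K\sum_{t>K}z_{i,t},\qquad z_{i,0}=y_{i-1}\quad(i\ge2).$$
Let $\omega_t=\min\{1,(2K-t+1)/K\}$ and $\kappa=\sum_t\omega_t^2\in[K,2K]$. For $i\ge2$,
$$y_i-y_{i-1}=\sum_{t=1}^{2K}\omega_t(z_{i,t}-z_{i,t-1}).\tag{11}$$
Define
$$F(x)=\Phi(z)=\frac12(y_1-1)^2+\frac\kappa2\sum_{i=2}^{n+1}\sum_{t=1}^{2K}(z_{i,t}-z_{i,t-1})^2+\sum_{i=1}^n\Upsilon(y_i).$$

The gap of $F$ is at most $11n$. By (H2), $|y_i|\le2b\|x_i\|$, where $b\le2$. Together with (H1), this gives $\|\nabla^2F\|\le CK$. Only the $\Upsilon$ terms have a third derivative, so $\nabla^2F$ is $Cb^3$-Lipschitz.

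**Slow discovery.** Let the first stage be all of block 1. Split each later block into $K$ single stages $t=1,\dots,K$, followed by one stage containing all $t>K$.

Each term of $\Phi$ involves at most two consecutive stages. Each term except the first has zero gradient when its variables vanish. So $\Phi$ is a chain. Against a method making at most $(n-1)(K+1)$ queries, the resisting oracle forces $y_n=y_{n+1}=0$ at the output.

**A large gradient.** At such a point, take a Euclidean unit vector $v\in\mathbb R^{n+1}$ with $\langle\nabla\varphi(y),v\rangle\ge1/4$. Define a direction $\zeta$ in the $z$ variables by
$$\zeta_{1,t}=v_1,\qquad\zeta_{i,t}=v_{i-1}+\frac{v_i-v_{i-1}}\kappa\sum_{j\le t}\omega_j\quad(i\ge2).$$
By (11) and induction on $i$, moving along $\zeta$ changes $y_i$ at rate $v_i$. It changes $z_{i,t}-z_{i,t-1}$ at rate $(v_i-v_{i-1})\omega_t/\kappa$. Using (11) again,
$$\langle\nabla\Phi(z),\zeta\rangle=\langle\nabla\varphi(y),v\rangle\ge1/4 .$$

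Let $\Gamma_i=\max_k|\sum_{t\le k}\partial_{i,t}\Phi|$ and $v_0=0$. Since $\sum_t\omega_t\le2\kappa$, summation by parts gives
$$\langle\nabla\Phi(z),\zeta\rangle\le\sum_i5\Gamma_i(|v_{i-1}|+|v_i|)\le10\|\Gamma\|_2 .$$
By (H3), $\|\nabla F\|_*\ge\frac b9\|\Gamma\|_2\ge b/360$.

**Scaling.** Put $f(x)=720\,\epsilon r\,F(x/(br))$ with $r=C_0\sqrt{\epsilon/\rho}$. Its gradient at the output has norm at least $2\epsilon$. Its Hessian is $(C\rho/C_0^2)$-Lipschitz, and
$$\|\nabla^2f\|\le\frac{C\epsilon K}{rb^2}=\frac C{C_0}\sqrt{\rho\epsilon}\,\frac{K^2}{\alpha_K^2}\le\frac C{C_0}L .$$
So Assumptions 2 and 3 hold for a large universal $C_0$. The gap is at most $7920\,n\epsilon r$, so Assumption 1 holds with $n=\lfloor cP\rfloor$. As $P\ge C$, we have $n\ge2$. Hence $T(X,\epsilon)>(n-1)(K+1)\ge cPK$. ∎

*Proof of Corollary 5.* **Sufficiency.** The bounded case is the last claim of Theorem 4. Suppose that $\alpha_K=o(\sqrt K)$. Fix $\eta>0$ and take $K=\lceil(\eta\Lambda^2)^{2/7}\rceil$. For small $\epsilon$ we have $\alpha_K\le\eta\sqrt K$, and so $K^4\ge\alpha_K\Lambda^2$. Theorem 4(a) gives $T(\epsilon)\le C\eta^2P\Lambda$. Since $\eta$ was arbitrary, $T(\epsilon)=o(\epsilon^{-2})$.

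**Necessity.** Given $X\in\mathcal X$ and $K$, choose $\epsilon$ so that $\Lambda=K^2/\alpha_K(X)^2$. Then $\Lambda\ge K/4$, so $\epsilon\to0$ as $K\to\infty$, uniformly in $X$. For large $K$, Theorem 4(b) gives
$$\frac{T(\epsilon)}{P\sqrt\Lambda}\ge c\,\alpha_K(X),\qquad\frac{T(\epsilon)}{P\Lambda}\ge c\,\frac{\alpha_K(X)^2}K .$$
These prove the two converse implications.

**Table 1.** The upper bounds follow from Theorems 2 and 4(a), and from steepest descent for $\ell_1$.

For the lower bounds, suppose that a linear map $E:X\to Z$ satisfies $\|E\|\le1$ and $\|E^*y\|_*\ge\frac12\|y\|_*$ for all $y$. Then $f\circ E$ inherits Assumptions 1 to 3 from $f$, and its queries can be simulated by queries to $f$. An $\epsilon$-stationary point of $f\circ E$ maps to a $2\epsilon$-stationary point of $f$. So lower bounds pass from $Z$ to $X$.

By Dvoretzky's theorem applied to $X^*$, such a map onto any given Euclidean space exists once $\dim X$ is large enough. Theorem 4(b) for the space $\mathbb R$ then gives the $\Omega(\epsilon^{-7/4})$ entries.

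Every finite-dimensional $Z$ admits such a map from some $\ell_1^d$, obtained by sending the basis vectors to a $\frac12$-net of the unit sphere. Take $K=\lfloor\Lambda/6\rfloor$. Since $\alpha_K(\ell_1^{2^K})^2\ge K/6$, Theorem 4(b) gives a space $Z$ that needs $\Omega(P\Lambda)$ queries. This proves the $\Omega(\epsilon^{-2})$ entry for $\ell_1$. ∎
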